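\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Gt}{G_{\mathrm{tail}}}

\title{Least order of linear boundary controllers for heat equations\\ on boxes of dimension three and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how few states a linear time-invariant output-feedback controller needs to stabilize a heat equation on an $M$-dimensional box. Actuation and sensing take place on one face. As in the observer-based design of Wang and Fridman, there are $d$ actuators and $d$ sensors, where $d$ is the largest multiplicity among the $N_0$ unstable eigenvalues. That design has at least $N_0+d$ states. For $M\ge3$ we determine the least order exactly, over all controllers and all shape functions. It is a count of sign changes, and it is attained with actuators supported in arbitrarily small patches. The optimal controller tolerates sufficiently small Lipschitz nonlinearities and multiplicative noise, and is noise-to-state stable. For simple eigenvalues the count is a maximum-cut problem. Its value is at most $(\frac12+o(1))N_0$ for large reaction coefficients, and long boxes show that the constant $\frac12$ is sharp. On a Baire-generic fixed box it is at least $N_0/\log^4N_0$ along an unbounded sequence of reaction coefficients. The lower bounds also hold for $M=2$.
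\end{abstract}

\noindent\textbf{Keywords:} high-dimensional PDEs; boundary control; controller order; shape functions; parity interlacing.

\section{Introduction}

The parity interlacing property of Youla, Bongiorno and Lu \cite{YBL} shows that the order in which real poles and zeros occur restricts every stabilizing controller. The M\"untz--Sz\'asz theorem \cite[Ch.~15]{Rudin} shows that exponentials with slowly growing exponents are complete. We combine these two ideas to find the least order of a boundary controller for high-dimensional heat equations.

Finite-dimensional compensators for parabolic PDEs go back to \cite{Curtain,Sakawa}. LMI conditions for the observer dimension were obtained for the 1D case in \cite{KF}, and 2D and 3D equations with point measurements were treated in \cite{LMP}. Wang and Fridman \cite{WF} gave an LMI-based design for stochastic semilinear heat equations on $M$-dimensional boxes under boundary actuation and sensing. They use $d$ actuators and $d$ sensors, where $d$ is the largest multiplicity of an unstable eigenvalue. This number cannot be reduced (cf.\ \cite{BT}). Their controller has $N+d$ states, and the observer dimension $N$ is at least the number $N_0$ of unstable modes. Since $N_0$ grows like $q^{M/2}$ with the reaction coefficient $q$, the order is large in high dimensions.

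Controllers of lower order have also been sought. Natarajan and Paunonen \cite{NP} combine Galerkin approximation with balanced truncation, and prove stability when the reduced order is large enough. Lasiecka and Triggiani \cite{LT} obtain static boundary feedback under rank conditions and an invertibility condition on the eigenfunction traces, which they examine for spheres and parallelepipeds. These results are sufficient conditions. To our knowledge, the least possible order was not known, nor was any lower bound that holds for all shape functions. The question is natural for \cite{WF}, where the shape functions are part of the design.

We answer it for the plant of \cite{WF} with $M\ge3$. Throughout, controllers are linear and time-invariant, with $d$ inputs and $d$ outputs. The results are the following.
\begin{itemize}
\item We define an integer $v_*$ from the unstable modes alone. For $M\ge2$, every stabilizing controller has order at least $v_*$, and at least $v_*+d$ if it is strictly proper, whatever the shape functions (Theorem~\ref{thm1}).
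\item For $M\ge3$ both bounds are attained, with actuators supported in any prescribed open parts of the face (Theorem~\ref{thm2}). Thus the order $N+d$ of \cite{WF} can be lowered to $v_*+d$ among strictly proper controllers, and no further. The proof makes use of the slow growth of the eigenvalues, which is the main obstacle in \cite{WF}: the stable modes of the plant can supply any stable dynamics that the controller needs.
\item For simple unstable eigenvalues, $v_*\le(\frac12+O(q^{-(M-1)/4}))N_0$, and long boxes satisfy the matching lower bound (Theorem~\ref{thm3}). On a Baire-generic box, $v_*\ge N_0/\log^4N_0$ for arbitrarily large $q$ (Theorem~\ref{thm4}).
\end{itemize}

The algebraic part of the argument is classical. It is the pole--zero dual of the count of unstable compensator poles in \cite{YBL} and \cite[Sec.~5.3]{Vid}. For a fixed plant, such counts do not bound the order from above \cite{SS}. The new points are that the choice of shape functions makes the count equal to the order, and the estimates of this count.

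\emph{Notations:} $\Pi=\{s\in\mathbb{C}:\operatorname{Re}s\ge0\}$. We write $\cH$ for the real Banach space of functions that are continuous on $\Pi$, analytic in its interior, real on $[0,\infty)$ and tend to zero at infinity, with the supremum norm $\|\cdot\|_\infty$. The inner product of $L^2(\Gamma_1)$ is $\langle\cdot,\cdot\rangle$, and $\mathbf e_m$ is the $m$th unit vector. The letters $c,C$ denote positive constants that may change from line to line.

\section{Least controller order}

\subsection{System under consideration}

Let $\cO=(0,a_1)\times\dots\times(0,a_M)$ with $M\ge2$, and put $a=a_M$. Let $\Gamma_1$ be the open face $x_M=0$ and $\Gamma_2=\partial\cO\setminus\Gamma_1$. The plant of \cite{WF} is
\begin{equation}\label{plant}
\begin{aligned}
&\mathrm dz=[\Delta z+qz+f(x,z)]\,\mathrm dt+g(x,z)\,\mathrm d\mathcal W(t)\quad\text{in }\cO,\\
&\frac{\partial z}{\partial\nu}=\sum_{m=1}^db_mu_m(t)\ \text{ on }\Gamma_1,\qquad z=0\ \text{ on }\Gamma_2,\qquad
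y=\operatorname{col}\{\langle c_m,z\rangle\}_{m=1}^d .
\end{aligned}
\end{equation}
Here $b_m,c_m\in L^2(\Gamma_1)$ are real shape functions and $\mathcal W$ is a scalar Brownian motion. The functions $f,g$ vanish at $z=0$ and are globally Lipschitz in $z$, with constants $\sigma_f,\sigma_g$. We take $f=g=0$ except in Section~\ref{sec:robust}.

For a \emph{tangential index} $k\in\N^{M-1}$ and for $j\in\N$, set
\[
\nu_k=\pi^2\sum_{i<M}\frac{k_i^2}{a_i^2},\qquad
\Phi_k=\prod_{i<M}\sqrt{\frac2{a_i}}\sin\frac{\pi k_ix_i}{a_i},\qquad
\omega_j=\frac{\pi^2(j-\frac12)^2}{a^2}.
\]
Under homogeneous boundary conditions, $-\Delta$ has the eigenvalues $\nu_k+\omega_j$ and the orthonormal eigenfunctions $\sqrt{2/a}\,\Phi_k\cos(\sqrt{\omega_j}\,x_M)$. List the eigenvalues as $\lambda_1\le\lambda_2\le\cdots$, and let $k(n)$ be the tangential index of $\lambda_n$.

Fix a decay rate $\delta>0$ and put
\[
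\Lambda=q+\delta,\qquad \mu_n=\Lambda-\lambda_n,\qquad N_0=\#\{n:\mu_n\ge0\},\qquad \cK=\{k(n):n\le N_0\}.
\]
We assume $N_0\ge1$ and call the first $N_0$ modes unstable. Let $s_1>\dots>s_p\ge0$ be the distinct values among $\mu_1,\dots,\mu_{N_0}$, with multiplicities $n_1,\dots,n_p$. The number of actuators and of sensors is $d=\max_in_i$.

A controller of order $r\ge0$ is a system
\begin{equation}\label{ctrl}
\dot\xi=(A_c-\delta I)\xi+B_cy,\qquad u=-C_c\xi-D_cy,\qquad\xi\in\R^r,
\end{equation}
with arbitrary real matrices. It is strictly proper if $D_c=0$. We say that it \emph{$\delta$-stabilizes} the plant if the linear closed-loop semigroup on $L^2(\cO)\times\R^r$ satisfies
\begin{equation}\label{decay}
\|\mathcal T(t)\|\le D_0e^{-(\delta+\delta_0)t},\qquad t\ge0,
\end{equation}
for some $D_0,\delta_0>0$. For $f=0$, the controller of \cite{WF} is a strictly proper controller \eqref{ctrl} of order $N+d$, with $N\ge N_0$.

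Let $V=\{w\in H^1(\cO):w|_{\Gamma_2}=0\}$. The linear closed loop is defined by a bounded form on $V\times\R^r$. This form is coercive after a shift, because $\|w\|^2_{L^2(\Gamma_1)}\le2\|w\|_{L^2}\|\nabla w\|_{L^2}$ on $V$. Hence $\mathcal T$ is analytic and its generator has compact resolvent. In particular, \eqref{decay} holds if and only if no number $s-\delta$ with $s\in\Pi$ is a closed-loop eigenvalue.

\subsection{Characteristic function and lower bound}\label{sec:lower}

Introduce the coefficients
\[
\hat b_k=\operatorname{col}\{\langle b_m,\Phi_k\rangle\}_{m=1}^d,\quad
\hat c_k=\operatorname{col}\{\langle c_m,\Phi_k\rangle\}_{m=1}^d,\quad
\mathbf b_n=\sqrt{2/a}\,\hat b_{k(n)}^{\mathrm T},\quad \mathbf c_n=\sqrt{2/a}\,\hat c_{k(n)}.
\]
Modes with the same tangential index have the same coefficients. This is the source of all the lower bounds below. Since $\sum_j\omega_j^{-1}<\infty$,
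\begin{equation}\label{sum}
\sum_n\frac{|\mathbf b_n|^2+|\mathbf c_n|^2}{\lambda_n}<\infty .
\end{equation}
Let $A_0=\operatorname{diag}\{\mu_n\}_{n\le N_0}$, $B_0=\operatorname{col}\{\mathbf b_n\}_{n\le N_0}$ and $C_0=[\mathbf c_1,\dots,\mathbf c_{N_0}]$. Denote by $B_i\in\R^{n_i\times d}$ and $C_i\in\R^{d\times n_i}$ the blocks that belong to $s_i$. The shifted transfer function of the plant is
\[
G(s)=C_0(sI-A_0)^{-1}B_0+\Gt(s),\qquad \Gt(s)=\sum_{n>N_0}\frac{\mathbf c_n\mathbf b_n}{s-\mu_n}.
\]
By \eqref{sum}, the series converges uniformly on $\Pi$, so $\Gt\in\cH^{d\times d}$.

Let $s\in\Pi$. The modal coefficients of a closed-loop eigenvector for $s-\delta$ satisfy $(s-\mu_n)z_n=\mathbf b_nu$. For $n>N_0$ these equations determine $z_n$ from $u$, and the resulting tail belongs to $V$ by \eqref{sum}. Thus $y=C_0z^0+\Gt(s)u$, where $z^0=\operatorname{col}\{z_n\}_{n\le N_0}$. The remaining equations for $(z^0,\xi,u)$ show that $s-\delta$ is an eigenvalue exactly when $\Theta(s)=0$, where
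\begin{equation}\label{Theta}
\Theta(s)=\det\begin{bmatrix}sI-A_0&0&-B_0\\-B_cC_0&sI-A_c&-B_c\Gt(s)\\D_cC_0&C_c&I+D_c\Gt(s)\end{bmatrix}.
\end{equation}

Suppose that \eqref{ctrl} $\delta$-stabilizes the plant. The function $\Theta$ is real and continuous on $[0,\infty)$, and $\Theta(s)\sim s^{N_0+r}$ as $s\to+\infty$. Therefore $\Theta>0$ on $[0,\infty)$. It follows that
\begin{equation}\label{rank}
\operatorname{rank}B_i=\operatorname{rank}C_i=n_i,\qquad i=1,\dots,p,
\end{equation}
since otherwise the matrix in \eqref{Theta} has dependent rows or columns at $s=s_i$.

Call $s_i$ \emph{critical} if $n_i=d$. For shape functions that satisfy \eqref{rank}, give each critical $s_i$ the sign
\begin{equation}\label{sign}
\kappa_i=(-1)^{n_1+\dots+n_{i-1}}\operatorname{sgn}\det(C_iB_i).
\end{equation}
Let $v(b,c)$ be the number of sign changes in the sequence of these signs, and define
\begin{equation}\label{vstar}
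v_*=\min\{v(b,c):\ \eqref{rank}\text{ holds}\}.
\end{equation}
This is a finite-dimensional problem in the vectors $\hat b_k,\hat c_k$, $k\in\cK$. Generic vectors satisfy \eqref{rank}, because the modes of one eigenvalue have distinct tangential indices.

Put $\chi(s)=\det(sI-A_0)$ and $\chi_i(s)=\chi(s)/(s-s_i)^{n_i}$. The sign of $\chi_i(s_i)$ is $(-1)^{n_1+\dots+n_{i-1}}$. By the Schur complement,
\[
\Theta(s)=\chi(s)\det\begin{bmatrix}sI-A_c&-B_cG(s)\\C_c&I+D_cG(s)\end{bmatrix}.
\]
For critical $s_i$, move one factor $s-s_i$ from $\chi$ into each of the last $d$ columns. Since $(s-s_i)G(s)\to C_iB_i$ as $s\to s_i$, we obtain
\begin{equation}\label{key}
\Theta(s_i)=\chi_i(s_i)\det(C_iB_i)\,Y(s_i),\qquad
Y(s)=\det\begin{bmatrix}sI-A_c&-B_c\\C_c&D_c\end{bmatrix}.
\end{equation}
Hence $Y(s_i)$ has the sign $\kappa_i$, and the nonzero polynomial $Y$ has at least $v(b,c)$ real zeros. Its degree is at most $r$. If $D_c=0$, then $Y(s)=\det(sI-A_c)\det(C_c(sI-A_c)^{-1}B_c)$ has degree at most $r-d$. We have proved the following.

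\begin{theorem}\label{thm1}
Let $M\ge2$ and let $b_m,c_m\in L^2(\Gamma_1)$, $m=1,\dots,d$, be arbitrary. If a controller \eqref{ctrl} $\delta$-stabilizes the plant, then $r\ge v(b,c)\ge v_*$. If it is also strictly proper, then $r\ge v_*+d$.
\end{theorem}

\subsection{Approximation by shape functions}

We now show that for $M\ge3$ the tail $\Gt$ can be chosen almost freely, without changing $B_0$ or $C_0$. An index $k\notin\cK$ contributes to $\Gt$ the term $\hat c_k\hat b_k^{\mathrm T}\gamma(s+\nu_k-\Lambda)$, where
\[
\gamma(\zeta)=\frac2a\sum_{j\ge1}\frac1{\zeta+\omega_j}=\int_0^\infty e^{-\zeta t}\vartheta(t)\,\mathrm dt,\qquad
\vartheta(t)=\frac2a\sum_{j\ge1}e^{-\omega_jt},\qquad \operatorname{Re}\zeta>-\omega_1 .
\]
The function $\vartheta$ is positive and integrable on $(0,\infty)$.

We use two classical estimates \cite{Wilson}. If $r_2(n)$ is the number of representations of $n$ as a sum of two squares and $\tau(n)$ is the number of divisors of $n$, then
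\begin{equation}\label{arith}
\sum_{n\le X}r_2(n)^2=O(X\log X),\qquad\sum_{n\le X}\tau(n)^2=O(X\log^3X).
\end{equation}

\begin{proposition}\label{prop1}
Let $M\ge3$. Suppose that $\cN\subset\N^{M-1}\setminus\cK$ contains every $k$ whose first entry lies in a given infinite arithmetic progression. Then the functions $\gamma(\cdot+\nu_k-\Lambda)$, $k\in\cN$, span a dense subspace of $\cH$.
\end{proposition}

\begin{proof}
We first count the distinct values of $\nu_k$. For large $T$, the set $\cN$ contains at least $cT^2$ indices with $k_1,k_2\le T$ and all other entries equal to $1$. Two of them give the same value when
\[
(k_1^2-k_1'^2)/a_1^2=(k_2'^2-k_2^2)/a_2^2 .
\]
Let $\varrho(n)$ be the number of pairs $l,l'\le T$ with $l^2-l'^2=n$. By the Cauchy--Schwarz inequality and \eqref{arith}, the number of such coincidences is at most
\[
\sum_{n\in\mathbb Z}\varrho(n)^2\le\sum_{n\le2T^2}r_2(n)^2=O(T^2\log T).
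\]
A second application of Cauchy--Schwarz gives at least $cT^2/\log T$ distinct values $\nu_k\le CT^2$. Consequently $\sum1/\nu=\infty$, where the sum runs over the distinct values of $\nu_k$, $k\in\cN$.

Let a bounded functional on $\cH$ annihilate the given functions. By the maximum principle and the Hahn--Banach and Riesz theorems, it is represented by a finite complex measure $\mathfrak m$ on the imaginary axis. The function
\[
\Psi(\zeta)=\int\gamma(s+\zeta)\,\mathrm d\mathfrak m(s)
=\int_0^\infty e^{-\zeta t}\vartheta(t)\Big(\int e^{-st}\,\mathrm d\mathfrak m(s)\Big)\mathrm dt
\]
is bounded and analytic for $\operatorname{Re}\zeta>0$. It vanishes at the positive points $\nu_k-\Lambda$, $k\in\cN$. These violate the Blaschke condition, so $\Psi\equiv0$. Since $\vartheta>0$, we get $\int e^{-st}\mathrm d\mathfrak m(s)=0$ for all $t>0$. Integration against $t^{n-1}e^{-t}$ shows that the functional annihilates $(s+1)^{-n}$ for all $n\ge1$. These functions span a dense subspace of $\cH$, by polynomial approximation in the disc variable $(s-1)/(s+1)$. So the functional is zero.
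\end{proof}

\begin{proposition}\label{prop2}
Let $M\ge3$, let $\tilde\Gamma_1,\dots,\tilde\Gamma_d\subset\Gamma_1$ be nonempty open sets, and let $S\in\cH^{d\times d}$ and $\epsilon_0>0$. Prescribe the vectors $\hat b_k,\hat c_k$ for $k\in\cK$. Then there are $b_m\in C_c^\infty(\tilde\Gamma_m)$ and finite linear combinations $c_m$ of the $\Phi_k$ that have these coefficients and satisfy $\|\Gt-S\|_\infty<\epsilon_0$.
\end{proposition}

\begin{proof}
Choose a closed ball in each $\tilde\Gamma_m$, and distinct primes $P_1,\dots,P_d$ larger than $\max_{k\in\cK}k_1$. Define the difference operators
\[
(\mathcal D_l\beta)(x)=2\beta(x)-\beta(x+2a_1\mathbf e_1/P_l)-\beta(x-2a_1\mathbf e_1/P_l).
\]
We take $b_m=\big(\prod_{l\ne m}\mathcal D_l\big)\beta_m$, with $\beta_m$ smooth and supported in the $m$th ball. If the primes are large, then $b_m\in C_c^\infty(\tilde\Gamma_m)$ and
\[
\langle b_m,\Phi_k\rangle=\langle\beta_m,\Phi_k\rangle\prod_{l\ne m}4\sin^2(\pi k_1/P_l).
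\]
The product is nonzero for $k\in\cK$. The $\Phi_k$ are analytic, hence linearly independent on every ball, so any finite number of coefficients of $\beta_m$ can be assigned freely. Thus the functions $\beta_m$ that give the prescribed coefficients form a nonempty closed affine subspace of a Fr\'echet space. In this subspace, each equation $\langle\beta_m,\Phi_k\rangle=0$ with $k\notin\cK$ defines a proper closed hyperplane. By Baire's theorem we can choose $\beta_m$ outside all of them.

Let $\cN_m$ be the set of $k$ such that $k_1$ is divisible by $P_m$ and by no other $P_l$. These sets are disjoint from $\cK$ and from one another. Each satisfies the hypothesis of Proposition~\ref{prop1}. For $k\in\cN_m$, the vector $\hat b_k$ is a nonzero multiple of $\mathbf e_m$. If $\hat c_k=0$ outside $\cK\cup\bigcup_m\cN_m$, then
\[
\Gt(s)=G_{\cK}(s)+\sum_{m=1}^d\sum_{k\in\cN_m}\hat c_k\hat b_k^{\mathrm T}\gamma(s+\nu_k-\Lambda),
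\]
where $G_\cK\in\cH^{d\times d}$ is fixed by the prescribed data. The $m$th inner sum affects only the $m$th column. By Proposition~\ref{prop1}, finitely many nonzero $\hat c_k$ make it approximate the $m$th column of $S-G_\cK$ as closely as we wish.
\end{proof}

\subsection{Controller design}

Let $M\ge3$. Fix vectors $\hat b_k,\hat c_k$, $k\in\cK$, that attain the minimum in \eqref{vstar}. Changing the sign of the first sensor reverses all the signs \eqref{sign}, so we may assume that the first of them is $+1$.

\emph{Step 1: removal of the sign changes.} Between each two successive critical values with opposite signs, choose a point different from all the $s_i$. Call these points $\eta_1,\dots,\eta_{v_*}$. Consider the controller
\begin{equation}\label{opt}
\begin{aligned}
\dot\xi_l&=(\eta_l-\delta)\xi_l+u_1,\qquad l=1,\dots,v_*,\\
\epsilon\dot u&=-(1+\epsilon\delta)u-y-\mathbf e_1\sum_l\theta_l\xi_l,
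\end{aligned}
\end{equation}
where $\theta_l=\pm1$ and $\epsilon\ge0$. For $\epsilon=0$ it has order $v_*$. For $\epsilon>0$ it is strictly proper and has order $v_*+d$. Set
\[
\tilde A=\operatorname{diag}\{A_0,\eta_1,\dots,\eta_{v_*}\},\quad
\tilde B=\operatorname{col}\{B_0,\mathbf e_1^{\mathrm T},\dots,\mathbf e_1^{\mathrm T}\},\quad
\tilde C=[C_0,\theta_1\mathbf e_1,\dots,\theta_{v_*}\mathbf e_1].
\]
We write $\tilde s_i,\tilde n_i,\tilde B_i,\tilde C_i,\tilde\chi,\tilde\chi_i$ for the objects of Section~\ref{sec:lower} formed from this triple. The triple satisfies \eqref{rank}. Each new simple eigenvalue $\eta_l$ reverses the signs \eqref{sign} of all critical values below it. So all the old critical values now have sign $+1$. If $d>1$, the new eigenvalues are not critical and we take $\theta_l=1$. If $d=1$, we choose $\theta_l$ so that $\eta_l$ also has sign $+1$. In both cases,
\begin{equation}\label{pos}
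\tilde\chi_i(\tilde s_i)\det(\tilde C_i\tilde B_i)>0\quad\text{whenever }\tilde n_i=d .
\end{equation}
As in Section~\ref{sec:lower}, the controller \eqref{opt} $\delta$-stabilizes the plant if and only if
\begin{equation}\label{Theta2}
\tilde\Theta(s)=\det\begin{bmatrix}\dfrac{sI-\tilde A}{s+1}&-\tilde B\\[2ex]
\dfrac{\tilde C}{(s+1)(1+\epsilon s)}&I+\dfrac{\Gt(s)}{1+\epsilon s}\end{bmatrix}
\end{equation}
has no zero in $\Pi$. Here rows and columns have been scaled so that all entries are bounded on $\Pi$.

\emph{Step 2: the desired tail.} By \eqref{rank}, the pair $(\tilde A,\tilde B)$ is controllable. Choose $K$ such that $\chi_K(s)=\det(sI-\tilde A+\tilde BK)$ is Hurwitz, and put
\[
R(s)=I+K(sI-\tilde A)^{-1}\tilde B,\qquad\text{so that}\quad\tilde\chi\det R=\chi_K .
\]
The block $K_i\in\R^{d\times\tilde n_i}$ of $K$ has full column rank, since otherwise $\chi_K(\tilde s_i)=0$.

We claim that there are real matrices $E_i$ with $E_iK_i=\tilde C_i$ and $\det E_i>0$. If $\tilde n_i<d$, complete the columns of $K_i$ and of $\tilde C_i$ to bases of the same orientation, and let $E_i$ map the first basis to the second. If $\tilde n_i=d$, then
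\[
\tilde\chi_i(\tilde s_i)\det(K_i\tilde B_i)=\chi_K(\tilde s_i)>0,
\]
and \eqref{pos} shows that $E_i=\tilde C_iK_i^{-1}$ has positive determinant.

By polar decomposition, $E_i=e^{X_i}e^{Z_i}$ with $X_i$ real skew-symmetric and $Z_i$ real symmetric. Let $X(s)$ and $Z(s)$ be real matrix polynomials in $(s+1)^{-1}$, without constant term, such that $X(\tilde s_i)=X_i$ and $Z(\tilde s_i)=Z_i$. Define
\[
E(s)=e^{X(s)}e^{Z(s)},\qquad S(s)=E(s)R(s)-I-\tilde C(sI-\tilde A)^{-1}\tilde B .
\]
The only possible poles of $S$ in $\Pi$ are simple poles at the $\tilde s_i$. The residues are $(E_iK_i-\tilde C_i)\tilde B_i=0$, and $S$ vanishes at infinity. Hence $S\in\cH^{d\times d}$.

\emph{Step 3: choice of the shape functions.} With $\epsilon=0$ and with $S$ in place of $\Gt$, the determinant \eqref{Theta2} equals
\[
\frac{\tilde\chi(s)\det(E(s)R(s))}{(s+1)^{N_0+v_*}}
=\frac{\chi_K(s)}{(s+1)^{N_0+v_*}}\,e^{\operatorname{tr}X(s)+\operatorname{tr}Z(s)}.
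\]
This is bounded away from zero on $\Pi$. The entries of \eqref{Theta2} are bounded, so the same holds whenever $\|\Gt-S\|_\infty$ is small enough. Proposition~\ref{prop2} provides such shape functions, with the chosen $B_0$ and $C_0$.

Finally, $F(s)/(1+\epsilon s)\to F(s)$ uniformly on $\Pi$ as $\epsilon\to0^+$, for every $F\in\cH$. So $\tilde\Theta$ has no zero in $\Pi$ for small $\epsilon>0$ either. Thus \eqref{opt} $\delta$-stabilizes the plant for $\epsilon=0$ and for all small $\epsilon>0$.

\subsection{Mean-square exponential and noise-to-state stability}\label{sec:robust}

Restore $f$ and $g$ in \eqref{plant}. Add also a persistent noise $h(x)\Sigma(t)\,\mathrm d\widetilde{\mathcal W}$, where $h$ is a row of $L^2(\cO)$ functions, $\Sigma$ is a locally bounded deterministic matrix function and $\widetilde{\mathcal W}$ is a vector Brownian motion. Let $\mathbf z$ be the joint state of the plant and the controller. The closed loop has a unique mild solution with locally bounded second moment \cite[Ch.~7]{DZ}.

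Fix $T>0$ and put
\[
\bar h=\sup_{t\le T}\|h\Sigma(t)\|_{L^2},\qquad w(t)=e^{-\delta t}\|\mathbf z(0)\|+\bar h,\qquad
Q=\sup_{t\le T}\frac{(\mathbb E\|\mathbf z(t)\|^2)^{1/2}}{w(t)} .
\]
We may assume $w>0$, since otherwise $\mathbf z=0$. Note that $w(t')\le e^{\delta(t-t')}w(t)$ for $t'\le t$. Applying \eqref{decay}, Minkowski's inequality and the It\^o isometry to the variation-of-constants formula gives
\[
Q\le D_0\Big(1+\frac1{\sqrt{2\delta_0}}\Big)+D_0\Big(\frac{\sigma_f}{\delta_0}+\frac{\sigma_g}{\sqrt{2\delta_0}}\Big)Q .
\]
For small $\sigma_f,\sigma_g$ the last term is at most $Q/2$. Then, with a constant $D_1$ independent of $T$,
\begin{equation}\label{nss}
\mathbb E\|\mathbf z(T)\|^2\le D_1\Big(e^{-2\delta T}\|\mathbf z(0)\|^2+\sup_{t\le T}\|h\Sigma(t)\|_{L^2}^2\Big).
\end{equation}
Together with Theorem~\ref{thm1}, this gives the main result.

\begin{theorem}\label{thm2}
Let $M\ge3$. Over all choices of $d$ actuator and $d$ sensor shape functions in $L^2(\Gamma_1)$, the least order of a $\delta$-stabilizing controller \eqref{ctrl} is $v_*$. The least order of a strictly proper one is $v_*+d$.

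Both values are attained by \eqref{opt}, with sensors that are trigonometric polynomials and with smooth actuators supported in any prescribed nonempty open subsets of $\Gamma_1$. For sufficiently small $\sigma_f,\sigma_g$, these controllers satisfy \eqref{nss}.
\end{theorem}

\begin{remark}
Theorem~\ref{thm2} concerns the order only. The sensors may oscillate rapidly and have large amplitude, and the admissible $\sigma_f,\sigma_g$ may be much smaller than those certified by the LMIs of \cite{WF}.
\end{remark}

\begin{remark}
The assumption $M\ge3$ enters only through Proposition~\ref{prop1}. For $M=2$ we have $\sum_k1/\nu_k<\infty$, so its proof fails, and we do not know whether $v_*$ is attained. The restriction to $d$ actuators and sensors is essential for the lower bound. With more of both, no eigenvalue is critical, and for $M\ge3$ the construction above gives a static law.
\end{remark}

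\section{Growth of the least order for simple eigenvalues}

In this section $M\ge2$ and $\lambda_1,\dots,\lambda_{N_0}$ are simple, so that $d=1$. This is the case for every $q$ if $a_1^{-2},\dots,a_M^{-2}$ are rationally independent, hence for almost every box. All unstable eigenvalues are critical, and \eqref{sign} becomes $\kappa_n=(-1)^{n-1}\varepsilon_{k(n)}$ with $\varepsilon_k=\operatorname{sgn}(\hat b_k\hat c_k)$. Therefore
\begin{equation}\label{cut}
v_*=\min_{\varepsilon:\,\cK\to\{\pm1\}}\#\{n<N_0:\ \varepsilon_{k(n)}=\varepsilon_{k(n+1)}\}.
\end{equation}
Form the multigraph on $\cK$ that has an edge from $k(n)$ to $k(n+1)$ for each $n<N_0$. Then $v_*$ is $N_0-1$ minus the size of a maximum cut. We call $\varepsilon$ a coloring.

\subsection{The factor one half}

Here the constants depend only on $a_1,\dots,a_{M-1}$. Let $N_t=\#\{k:\nu_k<\Lambda\}$, so that $N_t\le C\Lambda^{(M-1)/2}$.

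\emph{Upper bound.} Let $L$ be the number of loops, that is, of $n<N_0$ with $k(n)=k(n+1)$. Averaging the count in \eqref{cut} over all colorings gives $v_*\le(N_0+L)/2$.

A loop corresponds to a spectral gap of length $\omega_{j+1}-\omega_j=2\pi^2j/a^2$. These gaps have total length at most $\Lambda$. Each $j$ occurs at most $N_t$ times, so the sum of the $j$ over all loops is at least $L^2/(2N_t)$. Hence $L\le(a/\pi)\sqrt{N_t\Lambda}$. If $\Lambda\ge2\lambda_1$, counting the modes with $\nu_k,\omega_j\le\Lambda/2$ gives $N_0\ge ca\Lambda^{M/2}$. Thus
\begin{equation}\label{upper}
v_*\le\big(\tfrac12+C\Lambda^{-(M-1)/4}\big)N_0 .
\end{equation}

\emph{Lower bound for long boxes.} Fix $a_1,\dots,a_{M-1}$ and $\Lambda$, and assume that the values $\nu_k<\Lambda$ are distinct. Relabel them as $\nu_1<\dots<\nu_{N_t}$, and write $\nu_{N_t+1}$ for $\Lambda$. The unstable eigenvalues are simple for all $a$ outside a countable set. We let $a\to\infty$ through such values.

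Let $J$ be a compact subinterval of $(\nu_m,\nu_{m+1})$. For $k\le m$ and $\lambda\in J$, put
\[
\phi_k(\lambda)=\frac a\pi\sqrt{\lambda-\nu_k}+\frac12,\qquad
\rho_k(\lambda)=\frac1{2\pi\sqrt{\lambda-\nu_k}},\qquad\rho=\sum_{k\le m}\rho_k .
\]
The eigenvalues with index $k$ are the points where $\phi_k$ is an integer. Also $\phi_k'=a\rho_k$, and $\rho_m$ is the largest of the $\rho_k$.

For a nonzero integer vector $(l_1,\dots,l_m)$, the function $\sum_kl_k\sqrt{\lambda-\nu_k}$ is analytic. It is not constant, because its derivative is unbounded near the largest $\nu_k$ with $l_k\ne0$. So it has finitely many critical points in $J$. By the Riemann--Lebesgue lemma, the integral of $\exp(2\pi\mathrm i\sum_kl_k\phi_k)$ over any subinterval of $J$ tends to zero as $a\to\infty$. Take $\lambda$ uniformly distributed in $J$. By Weyl's criterion, $\lambda$ and the fractional parts of $\phi_1,\dots,\phi_m$ converge jointly in law to $(\lambda,U_1,\dots,U_m)$, where the $U_k$ are uniform on $[0,1]$ and all the variables are independent.

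Let $t_k^-/a$ and $t_k^+/a$ be the distances from $\lambda$ to the nearest eigenvalues with index $k$ below and above it. By the mean value theorem, the pairs $(t_k^-,t_k^+)$ converge in law, jointly with $\lambda$, to $(U_k/\rho_k,(1-U_k)/\rho_k)$.

Fix $k\ne l$. Put $\Xi=1/(t_k^-+t_l^+)$ if $t_k^-$ is the strict minimum of the $t_i^-$ and $t_l^+$ is the strict minimum of the $t_i^+$. Put $\Xi=0$ otherwise. On a spectral gap that leads from index $k$ to index $l$, the function $a\Xi$ is the reciprocal of the length of the gap. So each such gap contributes at most $1$ to $a\int_J\Xi\,\mathrm d\lambda$, and other gaps contribute nothing. Since $\Xi$ is a nonnegative lower semicontinuous function of the $t_i^\pm$,
\[
\liminf_{a\to\infty}\int_J\Xi\,\mathrm d\lambda\ge\int_Jw_{kl}\,\mathrm d\lambda,
\]
where $w_{kl}$ is the mean of $\Xi$ over $U_1,\dots,U_m$.

To compute $w_{kl}$, fix $t_k^-$ and $t_l^+$, and let $t$ be their sum. The conditions require $t<1/\rho_k$ and $t<1/\rho_l$. They confine each other $U_i$ to an interval of length $(1-\rho_it)_+$. Integration over $t_k^-\in(0,t)$ cancels the factor $1/t$, and
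\[
w_{kl}=\rho_k\rho_l\int_0^{1/\rho_m}\prod_{i\ne k,l}(1-\rho_it)\,\mathrm dt
\ \ge\ \rho_k\rho_l\int_0^{1/\rho_m}(1-\rho_mt)^{\rho/\rho_m}\mathrm dt=\frac{\rho_k\rho_l}{\rho+\rho_m}.
\]
Here we used Bernoulli's inequality $1-\rho_it\ge(1-\rho_mt)^{\rho_i/\rho_m}$. For any coloring, the sum of $\rho_k\rho_l$ over the ordered pairs $k\ne l$ of equal color is at least $\rho^2/2-\rho\rho_m$. Hence
\[
\sum_{k\ne l,\ \varepsilon_k=\varepsilon_l}w_{kl}\ge\frac{\rho^2/2-\rho\rho_m}{\rho+\rho_m}\ge\frac\rho2-\frac{3\rho_m}2 .
\]
Now let the intervals $J$ exhaust all the $(\nu_m,\nu_{m+1})$. The total integral of $\rho$ is $\pi^{-1}\sum_{k\le N_t}\sqrt{\Lambda-\nu_k}$, which equals $\lim_{a\to\infty}N_0/a$. The total integral of $\rho_m$ is $\pi^{-1}\sum_m\sqrt{\nu_{m+1}-\nu_m}\le\pi^{-1}\sqrt{N_t\Lambda}$. There are only $2^{N_t}$ colorings, so \eqref{cut} yields
\begin{equation}\label{lower}
\liminf_{a\to\infty}\frac{v_*}{N_0}\ge\frac12-\frac{3\sqrt{N_t\Lambda}}{2\sum_{k\le N_t}\sqrt{\Lambda-\nu_k}}\ge\frac12-C\Lambda^{-(M-1)/4}.
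\end{equation}
The last inequality holds for $\Lambda\ge2\nu_1$. We collect the two bounds.

\begin{theorem}\label{thm3}
Let $M\ge2$. There is a constant $C$, depending only on $a_1,\dots,a_{M-1}$, with the following properties.
\begin{enumerate}
\item[(i)] If $\Lambda\ge2\lambda_1$ and the unstable eigenvalues are simple, then \eqref{upper} holds.
\item[(ii)] If $\Lambda\ge2\min_k\nu_k$ and the values $\nu_k<\Lambda$ are distinct, then \eqref{lower} holds as $a_M\to\infty$ through the lengths for which the unstable eigenvalues are simple.
\end{enumerate}
In particular, for $M\ge3$ and simple eigenvalues, $(\frac12+o(1))N_0$ controller states suffice as $q\to\infty$, uniformly in $a_M\ge1$. In this statement $\frac12$ cannot be replaced by a smaller constant.
\end{theorem}

\begin{remark}
The saving comes from the presence of many tangential modes. If $\cK$ has one element, as in a thin box, then $v_*=N_0-1$. The restriction $N\ge N_0$ of \cite{WF} then costs at most one state.
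\end{remark}

\subsection{Generic boxes of fixed size}

We next show that an almost linear lower bound does not require a long box. Write the eigenvalues as $\sum_{i<M}\alpha_ik_i^2+\alpha_Ml^2$, where $l=2j-1$ is odd, $\alpha_i=\pi^2/a_i^2$ for $i<M$, and $\alpha_M=\pi^2/(4a^2)$. We identify a box with $\alpha\in(0,\infty)^M$.

Fix a box $\alpha^\circ$ and a small neighborhood $\mathcal U$ of it. Constants may now depend on $\alpha^\circ$, and $\Lambda$ is large. We construct a box in $\mathcal U$ whose double eigenvalues give nearly complete subgraphs in \eqref{cut}, and then split these eigenvalues.

Choose a prime $P$ between $\log^{7/2}\Lambda$ and $2\log^{7/2}\Lambda$. Let $A$ be an integer nearest to $P\alpha_1^\circ/(\alpha_1^\circ+\alpha_M^\circ)$, and let $B=P-A$. Then $A,B\ge cP$. Set
\[
\alpha_0=(\alpha_1^\circ+\alpha_M^\circ)/P,\qquad\alpha_1=A\alpha_0,\qquad\alpha_M=B\alpha_0 .
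\]
Choose $\alpha_2,\dots,\alpha_{M-1}$ so that $\alpha\in\mathcal U$ and $\alpha_0,\alpha_2,\dots,\alpha_{M-1}$ are rationally independent. Two modes of this box have the same eigenvalue exactly when they agree in $k_2,\dots,k_{M-1}$ and in $Ak_1^2+Bl^2$.

Let $T=c_0\sqrt\Lambda$, and consider the pairs of odd integers
\begin{equation}\label{pairs}
T\le k_1'<k_1\le(1+c_0)T,\qquad k_1\equiv k_1'\pmod{4B}.
\end{equation}
Write $k_1=w+Bt$ and $k_1'=w-Bt$. Then $t$ is a positive even integer and $w$ is odd. If $c_0$ is small, the odd integers $l=w-At$ and $l'=w+At$ lie in $(0,3T)$, and
\begin{equation}\label{ident}
Ak_1^2+Bl^2=Ak_1'^2+Bl'^2=P(w^2+ABt^2).
\end{equation}
For each choice of $k_2,\dots,k_{M-1}\le T$, the pair \eqref{pairs} thus gives two modes with a common eigenvalue. For small $c_0$ this eigenvalue is below $\Lambda/2$.

We claim that for all but $o(T^2/P)$ pairs this eigenvalue is exactly double. Let $(k_1'',l'')$ be any representation of the value \eqref{ident} in positive integers. Since $B\equiv-A\not\equiv0\pmod P$, we have $k_1''\equiv\pm l''\pmod P$. So $k_1''=w'+Bt'$ and $\pm l''=w'-At'$ for some integers $w',t'$, and then
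\[
w'^2+ABt'^2=w^2+ABt^2\le CT^2 .
\]
If $t'=\pm t$, then $w'=\pm w$ and $k_1''\in\{k_1,k_1'\}$. Otherwise $n=t'^2-t^2$ satisfies $0<|n|\le CT^2/P^2$ and $w^2-w'^2=ABn$. Given $n$, there are at most $\tau(|n|)$ values of $t$ and at most $\tau(AB)\tau(|n|)$ values of $w$. By \eqref{arith}, the number of exceptional pairs is at most
\[
C\tau(AB)\,T^2P^{-2}\log^3T=o(T^2/P),
\]
because $\tau(AB)=P^{o(1)}$ and $\log^3T=O(P^{6/7})$. This proves the claim.

Now fix any coloring and any $k_2,\dots,k_{M-1}\le T$. Sort the odd integers in $[T,(1+c_0)T]$ by color and by residue modulo $4B$. There are at most $4B$ classes. By convexity, at least $cT^2/P$ of the pairs \eqref{pairs} have equal colors. Discard the exceptional pairs and sum over $k_2,\dots,k_{M-1}$. For every coloring, this leaves at least $cT^M/P$ double eigenvalues whose two tangential indices have the same color.

In any box close enough to $\alpha$ with simple unstable eigenvalues, each of these double eigenvalues splits into two consecutive ones. Such boxes include a nonempty open subset of $\mathcal U$. Since $N_0$ is comparable to $\Lambda^{M/2}$ on $\mathcal U$, formula \eqref{cut} gives there
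\begin{equation}\label{generic}
v_*\ge\frac{cT^M}{P}\ge\frac{N_0}{\log^4N_0}.
\end{equation}
The box $\alpha^\circ$ and its neighborhood were arbitrary. So for each $n\in\N$, the boxes that satisfy \eqref{generic} for some $\Lambda\ge n$ contain an open dense set. The boxes with simple spectrum form a dense $G_\delta$ set. Baire's theorem and Theorem~\ref{thm1} now give the last result.

\begin{theorem}\label{thm4}
Let $M\ge2$ and $\delta>0$. There is a dense $G_\delta$ set of side lengths $(a_1,\dots,a_M)$ for which all eigenvalues are simple and the following holds. Along a sequence $q\to\infty$, every controller \eqref{ctrl} that $\delta$-stabilizes the plant through one actuator and one sensor, with any shape functions in $L^2(\Gamma_1)$, has order at least $N_0/\log^4N_0$.
\end{theorem}

\section{Numerical examples}

We evaluate $v_*$ for two 3D plants with $\delta=10^{-3}$.

The first is the 3D example of \cite{WF}, where $a_1^2=a_2^2=1.5$, $a_3=1$ and $q=35.37$. The unstable eigenvalues are $19\pi^2/12$, which is simple, and $43\pi^2/12$, which is triple. Thus $N_0=4$ and $d=3$. Only one eigenvalue is critical, so $v_*=0$. By Theorem~\ref{thm2}, the law $u=-y$ stabilizes this plant for suitable shape functions, and the least strictly proper order is $3$. The smallest design tabulated in \cite{WF}, which also certifies explicit Lipschitz constants, has order $N+d=14$.

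For the second plant, take $a_1^2=1.6$, $a_2^2=1.4$, $a_3=1$ and $q=100$. There are $N_0=17$ unstable eigenvalues, all simple. They are listed in Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\caption{Unstable eigenvalues, tangential indices $k_1k_2$, and an optimal coloring.}\label{tab}
\medskip
\begin{tabular}{c|ccccccccc}\hline
$\lambda_n/\pi^2$&1.589&3.464&3.589&3.732&5.464&5.607&5.732&6.589&7.304\\
$k(n)$&11&21&11&12&21&22&12&31&13\\
$\varepsilon_{k(n)}$&$+$&$+$&$+$&$-$&$+$&$-$&$-$&$+$&$-$\\\hline
$\lambda_n/\pi^2$&7.589&7.607&8.589&8.732&9.179&9.304&9.464&9.732&\\
$k(n)$&11&22&31&32&23&13&21&12&\\
$\varepsilon_{k(n)}$&$+$&$-$&$+$&$-$&$+$&$-$&$+$&$-$&\\\hline
\end{tabular}
\end{table}

The coloring in the table has three pairs of equal neighbors. The multigraph contains the triangles $\{11,21,12\}$, $\{11,21,13\}$ and $\{12,22,31\}$. They can be taken edge-disjoint, because the edge between $11$ and $21$ is double. Every triangle has an edge with ends of equal color, so $v_*=3$. With one actuator and one sensor, the least order is therefore exactly $3$, and it is $4$ for strictly proper controllers. The design of \cite{WF} has at least $18$ states for this plant.

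\section{Conclusions}

For boxes of dimension $M\ge3$ and the minimal number of boundary actuators and sensors, we found the least order of a linear time-invariant stabilizing controller when the shape functions are free. For simple eigenvalues and large $q$, about half as many states as unstable modes suffice, and long boxes need that many. Three questions remain open: whether $v_*$ is attained for $M=2$, whether $v_*/N_0\to\frac12$ on almost every fixed box, and how the order grows when the Lipschitz constants are prescribed.

\end{document}
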